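# A Sharp Step Size Condition for a Discrete Nonlinear Oscillator with Damping

Claude

*Autonomous unpublished manuscript*

We study the iteration $u_{n+1}=(I+\lambda_{n+1}A)^{-1}((1-\alpha_n)u_n+\alpha_nu_{n-1})$ in Hilbert spaces, where $A$ is a maximal monotone operator with a zero and the steps $\lambda_n$ lie between two positive constants. We prove that the solutions converge weakly for every such $A$ and all weights $\alpha_n\in[0,1]$ with $\sum(1-\alpha_n)=+\infty$ if and only if $\sum_{k\le n}(-1)^k\lambda_k=O(\sqrt n)$. For each step sequence in this class that violates the condition, we construct a Lipschitz monotone operator and weights for which even the weighted averages of a solution have no weak limit. For the same class of steps and weights, the condition can be dropped if $A$ has compact resolvent or is a subdifferential. For steps in this class, these results determine when the hypotheses on the weights in theorems of Khatibzadeh (2011) can be reduced to $\sum(1-\alpha_n)=+\infty$.

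## 1. Introduction

Let $H$ be a real Hilbert space. We write $(\cdot,\cdot)$ and $|\cdot|$ for its inner product and norm, and $\rightharpoonup$ for weak convergence. An operator $A$ is identified with its graph. It is monotone if $(x-x',y-y')\ge0$ whenever $[x,y],[x',y']\in A$, and maximal monotone if it has no proper monotone extension. In the latter case the resolvents $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are nonexpansive and defined on all of $H$.

Implicit discretizations of the damped oscillator

$$u''(t)+\gamma u'(t)+Au(t)\ni0\tag{1.1}$$

give methods for finding a zero of a maximal monotone operator. One is the inertial proximal method of Alvarez and Attouch [1]. Using central differences, Khatibzadeh [2] was led to

$$u_{n+1}=J_{\lambda_{n+1}}\big((1-\alpha_n)u_n+\alpha_nu_{n-1}\big),\quad n\ge0,\qquad u_{-1},u_0\in H.\tag{1.2}$$

For $\alpha_n\equiv0$ this is the proximal point algorithm [3, 4]. Suppose that $\alpha_n\in[0,1]$ decreases to $0$. It is shown in [2] that a bounded solution converges weakly to a zero of $A$ if $\inf\lambda_n>0$. An ergodic theorem is also proved there for $w_n=(\sum_{k=1}^n\lambda_k)^{-1}\sum_{k=1}^n\lambda_ku_k$.

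The mean value framework of Combettes and Pennanen [5], extended by Combettes and Glaudin [6], admits more general weights. It requires the convergence of every nonnegative sequence that satisfies $\xi_{n+1}\le(1-\alpha_n)\xi_n+\alpha_n\xi_{n-1}$ up to summable errors. This excludes even the weights $0,1,0,1,\dots$. In all these weak convergence theorems, the pattern of the steps plays no role once they are bounded away from zero.

In this paper we always assume that

$$0<\lambda_*\le\lambda_n\le\lambda^*<+\infty,\tag{1.3}$$

and we ask of the weights only that

$$0\le\alpha_n\le1,\qquad\sum_{n=0}^{+\infty}(1-\alpha_n)=+\infty.\tag{1.4}$$

For weights in $(0,1]$, (1.4) is necessary already when $A=0$, since then $|u_n-u_{n-1}|=\alpha_0\cdots\alpha_{n-1}|u_0-u_{-1}|$. We show that it guarantees weak convergence for every $A$ with a zero exactly when

$$\Lambda_n:=\sum_{k=1}^n(-1)^k\lambda_k=O(\sqrt n).\tag{1.5}$$

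Unbounded steps and steps that approach zero are not treated.

To see where (1.5) comes from, suppose that $\alpha_n=1$ on a long interval. The even and odd iterates then form two separate proximal sequences, and $\Lambda_n$ records the lag between their elapsed times. A proximal sequence has speed $o(n^{-1/2})$, so a lag of order $\sqrt n$ is harmless. The main work in the sufficiency proof is to show that this slowness survives arbitrary averaging. A larger lag can separate the two sequences, and the iteration can then carry their midpoint in a new direction.

Our example uses the Gaussian curve of Bauschke and Tung [7]. The idea of slowing down along a weakly null curve goes back to Genel and Lindenstrauss [8]. Those examples, like Güler's [9], converge weakly but not strongly. In ours, weak convergence itself fails.

Throughout the paper, $A$ is maximal monotone. For any sequence $\{f_n\}$ we put $\bar f_n=(1-\alpha_n)f_n+\alpha_nf_{n-1}$, and we write

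$$d_n=u_n-u_{n-1},\qquad v_{n+1}=\frac{\bar u_n-u_{n+1}}{\lambda_{n+1}}\in Au_{n+1},\qquad P_{i,k}=\alpha_i\cdots\alpha_{k-1},\quad P_{k,k}=1.$$

The letter $C$ denotes positive constants that do not depend on the indices.

## 2. Main Results

We first prove that (1.5) is sufficient, then construct the example, and finally treat two special classes of operators. The numbers $\pi_n$ in the first lemma are absolute probabilities in the sense of Kolmogorov [10].

**Lemma 2.1.** *Let $\alpha_n\in[0,1]$. There are $\pi_n\in[0,1]$ with $\pi_n=1-\alpha_n\pi_{n+1}$ for $n\ge0$. Put $\langle f\rangle_n=\pi_nf_n+(1-\pi_n)f_{n-1}$ and $\omega_n=\pi_{n+1}\alpha_n(1-\alpha_n)$. Then*

$$\pi_n+\pi_{n+1}\ge1,\qquad\pi_{n-1}\ge\alpha_n\pi_{n+1},\tag{2.1}$$

$$\langle f\rangle_{n+1}-\langle f\rangle_n=\pi_{n+1}(f_{n+1}-\bar f_n),\tag{2.2}$$

$$\sum_{k\ge i}\omega_kP_{i,k}^{3/2}\le2\pi_i.\tag{2.3}$$

*Proof.* The maps $x\mapsto1-\alpha_nx$ preserve $[0,1]$, so the sequence exists by compactness. Relations (2.1) and (2.2) follow directly from the recursion. With $\alpha=\alpha_k$ and $x=\pi_{k+1}$, we have

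$$\pi_k(1-\pi_k)-\alpha^{3/2}x(1-x)=\alpha x\big[(1-\alpha)x+(1-\sqrt\alpha)(1-x)\big]\ge\omega_k/2.$$

Multiplying by $P_{i,k}^{3/2}$ and summing over $k\ge i$ gives (2.3). □

Whenever $A$ is assumed to have a zero, we translate so that $0\in A0$. Then $|u_n|\le R:=\max\{|u_{-1}|,|u_0|\}$, and

$$\begin{aligned}\varepsilon_{n+1}&:=(1-\alpha_n)|u_n|^2+\alpha_n|u_{n-1}|^2-|u_{n+1}|^2\\&=\alpha_n(1-\alpha_n)|d_n|^2+\lambda_{n+1}^2|v_{n+1}|^2+2\lambda_{n+1}(u_{n+1},v_{n+1}).\end{aligned}\tag{2.4}$$

The last three terms are nonnegative, and (2.2) gives

$$\sum_{n=1}^{+\infty}\pi_n\varepsilon_n\le R^2.\tag{2.5}$$

By a *chain* we mean a finite sequence $x_0,\dots,x_L$ together with relations

$$x_l+h_ly_l=x_{l-1}+\xi_l,\qquad[x_l,y_l]\in A,\quad h_l\in[\lambda_*,\lambda^*]\qquad(1\le l\le L).$$

Put $t_l=h_1+\dots+h_l$. The *duration* of the chain is $T=t_L$, and its *size* is $E=\sum|\xi_l|+(\sum|y_l|^2)^{1/2}$. We set $x(0)=x_0$ and $x(t)=x_l$ on $(t_{l-1},t_l]$. The next lemma is a variant of the error estimates of Nochetto, Savaré and Verdi [11].

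**Lemma 2.2.** *Given a chain, put $h_l=\lambda_*$ for $l>L$. Let $z$ be the piecewise affine curve on $[0,+\infty)$ with $z(0)=x_0$ and $z(t_l)=J_{h_l}z(t_{l-1})$.*

(i) *We have $|z(t_l)-x_l|\le E$ for $l\le L$ and $\int_0^T|z'|^2\le CE^2$. Moreover, $|z'|$ is nonincreasing.*

(ii) *For $x\in H$, $t\ge0$ and $\lambda\in[\lambda_*,\lambda^*]$,*
$$|J_\lambda x-z(t+\lambda)|^2\le|x-z(t)|^2+C\int_t^{t+\lambda}|z'|^2.$$

(iii) *If a second chain starts at $x_0$ and has size $\tilde E$ and duration $\tilde T\le T$, then $|x(t)-\tilde x(t)|\le C(E+\tilde E)$ on $[0,\tilde T]$.*

*Proof.* Let $z_l=z(t_l)$ and $z_l^*=(z_{l-1}-z_l)/h_l\in Az_l$. By monotonicity,

$$|x_l-z_l|^2+h_l^2|y_l-z_l^*|^2\le|x_{l-1}-z_{l-1}+\xi_l|^2.$$

Hence $(|x_l-z_l|^2+\sum_{i\le l}h_i^2|y_i-z_i^*|^2)^{1/2}$ increases by at most $|\xi_l|$ at step $l$. Also $(z_l^*-z_{l+1}^*,z_{l+1}^*)\ge0$, so $|z_{l+1}^*|\le|z_l^*|$, as in [4]. This proves (i).

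For (ii), put $y=(x-J_\lambda x)/\lambda$ and $X(s)=J_\lambda x+(t+\lambda-s)y$ on $[t,t+\lambda]$. For $s\in(t_{l-1},t_l)$ we have $z(s)=z_l+(t_l-s)z_l^*$, so monotonicity gives

$$\frac12\frac d{ds}|X-z|^2\le-\big(y-z_l^*,(t+\lambda-s)y-(t_l-s)z_l^*\big)\le-(t+\lambda-s)|y|^2+2\lambda^*|y||z'|.$$

The integral of the right side is $-\frac12\lambda^2|y|^2+2\lambda^*|y|\int_t^{t+\lambda}|z'|\le C\int_t^{t+\lambda}|z'|^2$.

Finally, (i) and (ii) give $|\tilde z(\tilde t_l)-z(\tilde t_l)|\le CE$ for $\tilde t_l\le\tilde T$. Since $z$ varies by at most $CE$ on any subinterval of $[0,T]$ of length at most $\lambda^*$, (iii) follows from (i). □

The following lemma is the key to sufficiency. It says that an iterate with $\pi_N$ not small is almost at rest on the time scale $\sqrt N$.

**Lemma 2.3.** *Assume* (1.3), (1.5), *$\alpha_n\in[0,1]$ and $A^{-1}(0)\ne\emptyset$. Then $\pi_N|u_N-J_{\sqrt N}u_N|^2\to0$ as $N\to+\infty$.*

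*Proof.* We put $\sigma=\sqrt N$. Constants do not depend on $N$, and $o(1)$ refers to $N\to+\infty$.

*Step 1: averages of the graph.* For a finitely supported probability measure $\mu$ on $A$, let $a(\mu)$, $b(\mu)$ and $q(\mu)$ be the means of $x$, $y$ and $(x,y)$. Such averages also underlie the transportation formula of [12]. Put

$$D(\mu,\nu)=\iint(x-x',y-y')\,d\mu\,d\nu=q(\mu)+q(\nu)-(a(\mu),b(\nu))-(a(\nu),b(\mu)).$$

The integrand is nonnegative. Taking $\nu=\mu$ shows that $q(\mu)\ge(a(\mu),b(\mu))$, and therefore

$$\big(a(\mu)-a(\nu),b(\mu)-b(\nu)\big)\le D(\mu,\nu).\tag{2.6}$$

Let $\delta_n$ be the unit mass at $[u_n,v_n]$, and let $\mu_{-1}=\mu_0$ be the unit mass at $[0,0]$. With $\theta_n=\lambda_n/(\sigma+\lambda_n)$, define $\mu_{n+1}=(1-\theta_{n+1})\bar\mu_n+\theta_{n+1}\delta_{n+1}$. Equivalently,

$$\sigma(\mu_{n+1}-\bar\mu_n)=\lambda_{n+1}(\delta_{n+1}-\mu_{n+1}).\tag{2.7}$$

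Write $a_n,b_n,q_n$ for the means of $\mu_n$, so that $|a_n|\le R$. Set

$$D_n=D(\delta_n,\mu_n),\qquad r_n=a_n-\sigma b_n-u_n,\qquad\Psi_n=(u_n,u_n-a_n)+\sigma q_n.$$

Since $\sigma\theta_n=(1-\theta_n)\lambda_n$, we have $r_{n+1}=(1-\theta_{n+1})\bar r_n$. Thus

$$|r_n|\le R(1+\lambda_*/\sigma)^{-n/2}\le C/N\qquad(n\ge N/2-1).\tag{2.8}$$

Let $x=J_\sigma u_n$ and let $\nu$ be the unit mass at $[x,(u_n-x)/\sigma]$. Expanding the inequality $\sigma D(\nu,\mu_n)\ge0$, we obtain

$$|u_n-J_\sigma u_n|^2\le\Psi_n+(r_n,x)\le\Psi_n+R|r_n|.\tag{2.9}$$

*Step 2: evolution of $\Psi_n$.* Let $f_n=\int|y|\,d\mu_n$. By (2.5), the sequence $\{\pi_n|v_n|\}$ is square summable. Hence (2.2) and (2.7) give

$$\sum_{n=1}^N\pi_n\lambda_nf_n\le\sum_{n=1}^N\pi_n\lambda_n|v_n|=o(\sigma).\tag{2.10}$$

By (2.1), $\sum_{n=1}^N\langle f\rangle_n=o(\sigma)$. So there is an integer $M\in[N/2,N]$ with $\sigma\langle f\rangle_M=o(1)$. Since $\Psi_n\le2R\sigma f_n+R|r_n|$, we get $\langle\Psi\rangle_M\le o(1)$.

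In the next computation, symbols without an index have index $n+1$. From $\bar u_n=u+\lambda v$, $\bar a_n=a+\frac\lambda\sigma(a-u)$ and $a-u=\sigma b+r$, we have

$$(\bar u_n,\bar a_n)=(u,a)+\lambda(v,a)+\lambda(u,b)+\frac\lambda\sigma(u,r)+\frac{\lambda^2}\sigma(v,a-u).$$

Moreover, $\sigma(q-\bar q_n)=\lambda((u,v)-q)$ and

$$(1-\alpha_n)(u_n,a_n)+\alpha_n(u_{n-1},a_{n-1})=(\bar u_n,\bar a_n)+\alpha_n(1-\alpha_n)(d_n,a_n-a_{n-1}).$$

Together with $\varepsilon\ge2\lambda(u,v)$, these identities yield

$$\Psi_{n+1}-\bar\Psi_n\le-\lambda_{n+1}D_{n+1}+\alpha_n(1-\alpha_n)(d_n,a_n-a_{n-1})+\frac C\sigma\big(|r_{n+1}|+|v_{n+1}|\big).$$

Put

$$\mathcal D=\sum_{n=M+1}^N\pi_nD_n,\qquad S=\sum_{k=M}^{N-1}\omega_k|a_k-a_{k-1}|^2.$$

Multiply the last inequality by $\pi_{n+1}$ and sum over $M\le n<N$. By (2.5), $\sum_{n\ge M}\omega_n|d_n|^2=o(1)$. Using (2.2), (2.8)–(2.10) and the Cauchy–Schwarz inequality, we find

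$$\pi_N|u_N-J_\sigma u_N|^2+\lambda_*\mathcal D\le o(1)\,(1+\sqrt S).$$

It is therefore enough to prove that

$$S\le C(1+\mathcal D).\tag{2.11}$$

*Step 3: reduction to pairs of chains.* Consider the recursion $\nu_i=(1-\theta_i)\nu_{i-2}+\theta_i\delta_i$. Let $\mu_i^*$ be its solution with $\mu^*_{M-1}=\mu_{M-1}$ and $\mu_M^*=\mu_M$. For $j\ge M$, let $\mu_i^j$ be its solution with $\mu^j_{j-1}=\mu^j_j=\mu_j$. Put $\beta_{j,k}=(1-\alpha_j)P_{j+1,k}=P_{j+1,k}-P_{j,k}$. Induction on $k\ge M$ gives the convex combinations

$$\mu_i=P_{M,k}\,\mu_i^*+\sum_{j=M}^{k-1}\beta_{j,k}\,\mu_i^j\qquad(i=k-1,\,k).\tag{2.12}$$

In particular, the numbers $D_i^j=D(\delta_i,\mu_i^j)$ satisfy

$$\sum_{j=M}^{i-1}\beta_{j,i}D_i^j\le D_i.\tag{2.13}$$

Fix $M\le j<k<N$, and put

$$\Xi_{j,k}=\alpha_j|d_j|+\sum_{i=j+1}^{k-1}(1-\alpha_i)|d_i|,\qquad F=\Xi_{j,k}+\Big(\sum_{i=j+1}^k|v_i|^2\Big)^{1/2}+\frac1\sigma.$$

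We claim that

$$|a(\mu_k^j)-a(\mu_{k-1}^j)|^2\le C\Big(|d_k|^2+F^2+\sum_{i=j+1}^kD_i^j\Big).\tag{2.14}$$

Consider $u_j,u_{j+2},u_{j+4},\dots$ and $u_j,u_{j+1},u_{j+3},\dots$, using only indices up to $k$. Since $\bar u_j=u_j-\alpha_jd_j$ and $\bar u_i=u_{i-1}+(1-\alpha_i)d_i$, these are chains of size at most $F$. They end at $u_k$ and $u_{k-1}$ in some order. By (1.5), their durations differ by $|\Lambda_k-\Lambda_j|\le C\sigma$.

Denote the chain of greater duration by $x_0,\dots,x_L$, and the measures $\mu_i^j$ attached to its points by $\nu_0,\dots,\nu_L$. We use tildes for the other chain. Let $a(t)$ be piecewise affine with $a(t_l)=a(\nu_l)$. On $(t_{l-1},t_l)$ we have $\sigma a'=x_l-a(\nu_l)$, so

$$|a'|\le2R/\sigma,\qquad|\sigma a'(t)+a(t)-x(t)|\le C/\sigma.$$

The same holds for $\tilde a$, and $\tilde a(0)=a(0)$. By Lemma 2.2(iii), $|\sigma(a-\tilde a)'+(a-\tilde a)|\le CF$ almost everywhere on $[0,\tilde T]$. Hence $|a-\tilde a|\le CF$ there. If $l$ is the least index with $t_l\ge\tilde T$, it follows that

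$$|a(\nu_l)-\tilde a(\tilde T)|\le CF,\qquad|x_L-x_l|\le|d_k|+CF.\tag{2.15}$$

It remains to estimate $\Delta a=a(\nu_L)-a(\nu_l)$ when $l<L$. Put $\Delta b=b(\nu_L)-b(\nu_l)$ and $\rho_i=a(\nu_i)-\sigma b(\nu_i)-x_i$. Then $\rho_0=r_j$ and $\rho_i=\frac\sigma{\sigma+h_i}(\rho_{i-1}-\xi_i)$, so $|\rho_i|\le CF$. By (2.15), $|\Delta a-\sigma\Delta b|\le|d_k|+CF$, whence

$$|\Delta a|^2\le(|d_k|+CF)^2+2\sigma(\Delta a,\Delta b).\tag{2.16}$$

Let $\hat\delta_i$ be the unit mass at $[x_i,y_i]$. We can write $\nu_L=(1-\vartheta)\nu_l+\vartheta\nu$, where $0<\vartheta<1$ and $\vartheta\nu=\sum_{l<i\le L}\kappa_i\hat\delta_i$ with $0\le\kappa_i\le\lambda^*/\sigma$. For $l<i\le L$ we also have

$$\nu_i\ge\exp\big(-(t_L-t_l)/\sigma\big)\,\nu_l\ge\nu_l/C,$$

because $t_L-t_l\le C\sigma$. Thus (2.6) gives

$$\sigma(\Delta a,\Delta b)\le\sigma\vartheta^2D(\nu,\nu_l)\le\lambda^*\sum_{l<i\le L}D(\hat\delta_i,\nu_l)\le C\sum_{l<i\le L}D(\hat\delta_i,\nu_i)\le C\sum_{i=j+1}^kD_i^j.$$

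With (2.15) and (2.16), this proves (2.14).

*Step 4: summation.* Since $\sum_{M\le j<i}\beta_{j,k}\le P_{i,k}$, exchanging the order of summation gives $\sum_j\beta_{j,k}\Xi_{j,k}\le2\sum_j\beta_{j,k}\alpha_j|d_j|$. By (2.12) and (2.14),

$$|a_k-a_{k-1}|\le C\Big(P_{M,k}+|d_k|+\sum_{j=M}^{k-1}\beta_{j,k}Y_{j,k}^{1/2}\Big),$$

where $Y_{j,k}=\alpha_j|d_j|^2+\sum_{i=j+1}^k(|v_i|^2+D_i^j+1/N)$. We have

$$\sum_{j=M}^{k-1}(1-\alpha_j)P_{j+1,k}^{1/2}\le2\sum_{j=M}^{k-1}\big(P_{j+1,k}^{1/2}-P_{j,k}^{1/2}\big)\le2,$$

and $(1-\alpha_j)P_{j+1,k}^{3/2}\le\beta_{j,i}P_{i,k}^{3/2}$ for $j<i\le k$. The Cauchy–Schwarz inequality, (2.4) and (2.13) now give

$$\Big(\sum_j\beta_{j,k}Y_{j,k}^{1/2}\Big)^2\le2\sum_j(1-\alpha_j)P_{j+1,k}^{3/2}Y_{j,k}\le C\sum_{i=M+1}^kP_{i,k}^{3/2}\Big(\varepsilon_i+D_i+\frac1N\Big).$$

Multiplying by $\omega_k$, summing over $k$, and using (2.3) and (2.5), we get

$$S\le C+C\sum_{i=M+1}^N\pi_i\Big(\varepsilon_i+D_i+\frac1N\Big)\le C(1+\mathcal D).$$

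This is (2.11). □

The next lemma passes from the indices at which $\pi_n$ is not small to the whole sequence.

**Lemma 2.4.** *Assume* (1.3), (1.4) *and $A^{-1}(0)\ne\emptyset$. Let $\chi\in\{1/2,1\}$. If $\Lambda_n=O(n^\chi)$ and $\pi_n|u_n-J_{n^\chi}u_n|^2\to0$, then $d_n\to0$ and $u_n\rightharpoonup p\in A^{-1}(0)$.*

*Proof.* We have $d_{k+1}=-\alpha_kd_k-\lambda_{k+1}v_{k+1}$. Since $u_k=J_{\lambda_{k+1}}(u_k+\lambda_{k+1}v_k)$, we also have $|d_{k+1}|\le\alpha_k|d_k|+\lambda^*|v_k|$. By (2.1) and (2.5), $\min\{|v_k|,|v_{k+1}|\}\to0$. Therefore

$$|d_{k+1}|^2\le\alpha_k|d_k|^2+o(1).\tag{2.17}$$

We claim that

$$|d_n|^2\le P_{m,n}|d_m|^2+o(1)\qquad\text{whenever }n\ge m\text{ and }P_{m,n}\ge\tfrac12.\tag{2.18}$$

Here and below, $o(1)$ refers to $m\to+\infty$ and is uniform in the other indices.

By (2.17) we may suppose that $n\ge m+2$. Note that $\sum_{k=m}^{n-1}(1-\alpha_k)\le\log2$. Choose one of $n-1,n$ at which $\pi\ge1/2$, and call the indices in $[m-1,n]$ of that parity *principal*. By (2.1), $\pi_k\ge1/4$ at every principal index. As $\alpha_k\ge1/2$ for $m\le k<n$, (2.5) gives

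$$\sum_{\substack{m\le k<n\\k+1\text{ principal}}}\big((1-\alpha_k)|d_k|^2+|v_{k+1}|^2\big)=o(1).\tag{2.19}$$

The principal iterates form a chain with errors $(1-\alpha_k)d_k$. By (2.19) and the Cauchy–Schwarz inequality, its size is $o(1)$. Let $z$ be its curve from Lemma 2.2, and define

$$\tau_{m-1}=\tau_m=0,\qquad\tau_{k+1}=\tau_{k-1}+\lambda_{k+1}.\tag{2.20}$$

Then $|\tau_k-\tau_{k-1}|=|\Lambda_k-\Lambda_m|$. By (1.3), $\max\{\tau_{n-1},\tau_n\}$ is at most $C$ times the duration of the chain. Lemma 2.2(i) therefore yields

$$|u_k-z(\tau_k)|=o(1)\quad(k\text{ principal}),\qquad\int_0^{\max\{\tau_{n-1},\tau_n\}}|z'|^2=o(1).\tag{2.21}$$

Given $m\le k\le n$, put $\tau=\min\{\tau_{k-1},\tau_k\}$, and let $i\le k$ be the largest principal index with $\tau_i\le\tau$. Then $\tau\le\tau_i+\lambda^*$. This implies $\lambda_*(k-1-m)\le\lambda^*(i-m+3)$, and hence $k\le Ci$. Thus $\tau_{k-1}$ and $\tau_k$ lie in $[\tau_i,\tau_i+Ci^\chi]$.

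Put $x=J_{i^\chi}u_i$ and $y=i^{-\chi}(u_i-x)\in Ax$. By hypothesis, $|u_i-x|=o(1)$. Since $|J_hx'-x|\le|x'-x|+h|y|$ for all $x'\in H$, we have $|z(t)-x|\le|z(\tau_i)-x|+(t-\tau_i)|y|$ for $t\ge\tau_i$. Consequently,

$$|z(\tau_k)-z(\tau_{k-1})|=o(1).\tag{2.22}$$

Let $k'$ be the nonprincipal one of $k-1,k$, and put $G_k=|u_{k'}-z(\tau_{k'})|^2$. By (2.21) and (2.22), $G_k=|d_k|^2+o(1)$. If $k+1$ is principal, then

$$G_{k+1}=G_k=\alpha_kG_k+(1-\alpha_k)\big(|d_k|^2+o(1)\big).$$

Otherwise $k$ is principal, so $|u_k-z(\tau_{k-1})|=o(1)$. Lemma 2.2(ii) with $x=\bar u_k$ then gives

$$G_{k+1}\le\alpha_kG_k+(1-\alpha_k)\,o(1)+C\int_{\tau_{k-1}}^{\tau_{k+1}}|z'|^2.$$

By (2.19) and (2.21), the terms added to $\alpha_kG_k$ have total $o(1)$. This proves (2.18).

Let $m_0=2$, and let $m_{j+1}$ be the least $n>m_j$ with $P_{m_j,n}<1/2$. It exists by (1.4). From (2.17) and (2.18) we get $|d_{m_{j+1}}|^2\le\frac12|d_{m_j}|^2+o(1)$. Thus $d_{m_j}\to0$, and then $d_n\to0$ by (2.18).

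It follows that $v_n\to0$, so every weak cluster point of $\{u_n\}$ is a zero of $A$. For each zero $p$, the sequence $\langle|u-p|\rangle_n$ is nonincreasing by (2.2), and it differs from $|u_n-p|$ by at most $|d_n|$. Hence $\lim|u_n-p|$ exists, and Opial's lemma [13] completes the proof. □

We can now remove the assumption of [2] that the weights decrease to zero.

**Theorem 2.5.** *Assume* (1.3), (1.4), (1.5) *and $A^{-1}(0)\ne\emptyset$. Then every solution of* (1.2) *satisfies $u_n-u_{n-1}\to0$, $u_n\rightharpoonup p$ and $w_n\rightharpoonup p$ for some $p\in A^{-1}(0)$.*

*Proof.* Apply Lemma 2.3, and then Lemma 2.4 with $\chi=1/2$. The assertion on $w_n$ follows because $\sum\lambda_n=+\infty$. □

We turn to the example. Let $H=L^2(\mathbb R)\oplus\mathbb R$, and let $e$ be the unit vector $0\oplus1$. As in [7], let $g(s)\in L^2(\mathbb R)$ be the function $t\mapsto\pi^{-1/4}\exp(-(t-2s)^2/2)$. Then

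$$(g(s),g(r))=\exp(-(s-r)^2),\qquad(g,g')=0,\qquad|g'|=\sqrt2,\qquad|g''|=\sqrt{12}.$$

We attach to this curve short segments that start at midpoints of chords and leave $L^2(\mathbb R)$. Put

$$\zeta_s=\exp(-\tfrac14)g(s)-g(s-\tfrac12)+e,\qquad y_{s,t}=\tfrac12\big(g(s-\tfrac12)+g(s+\tfrac12)\big)+t\zeta_s.$$

**Lemma 2.6.** *There are absolute constants $0<t_*\le\eta\le1/2$ and $0<\kappa\le1/2$ with the following property. Let $p_1=0$, $p_j+\frac12\le s_j\le p_{j+1}-\frac12$ and $0<c_{j+1}\le\kappa c_j$ for $j\ge1$. Define $c(r)=c_j$ on $[p_j,s_j)$ and $c(r)=\kappa c_j$ on $[s_j,p_{j+1})$. Then the set $G$ of all pairs*

$$[g(r),-c(r)g'(r)]\ \ (r\ge0),\qquad[y_{s_j,t},-\eta c_j\zeta_{s_j}]\ \ (j\ge1,\ 0\le t\le t_*),\qquad[te,0]\ \ (t\ge0)$$

*is monotone.*

*Proof.* Put $b=\frac12(1-\exp(-\frac12))^2$ and $\psi_t(r)=(y_{0,t},g'(r))$. Direct computation gives $|\zeta_0|^2<2$, $(\zeta_0,y_{0,0})=-b$, and

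$$(\zeta_0,g(r))=\exp(-\tfrac14-r^2)(1-\exp(-r)),\qquad\psi_0(r)=\exp(-\tfrac14-r^2)(\sinh r-2r\cosh r).$$

The set where $(\zeta_0,g(r))\le-b/4$ is a compact subset of $(-\infty,0)$, and $\psi_0>0$ on $(-\infty,0)$. So we can fix $\eta\in(0,1/2]$ with

$$\eta(\zeta_0,g(r))+\psi_0(r)\ge-\eta b/4\qquad(r<0).\tag{2.23}$$

Take $t_*=\eta b/8$ and $\kappa=\eta b/12$. For $0\le t\le t_*$,

$$(\zeta_0,y_{0,t})\le-3b/4,\qquad|\psi_t-\psi_0|\le\eta b/4,\qquad|y_{0,t}|\le2,\qquad|\psi_t|\le3.\tag{2.24}$$

Also, $y_{s,t}$ is a nonnegative combination of $g(s-\frac12)$, $g(s)$, $g(s+\frac12)$ and $e$. In particular, $\psi_t(r)\ge0$ for $r\le-1/2$.

We now check the product $(x-x',y-y')$ for each two elements of $G$. For two points of the curve it equals $2(s-r)(c(r)-c(s))\exp(-(s-r)^2)$, which is nonnegative because $c$ is nonincreasing.

For the points $y_{s_j,t}$ and $g(s_j+r)$, translation invariance shows that the product is $c_j$ times

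$$-\eta(\zeta_0,y_{0,t})+\eta(\zeta_0,g(r))+\hat c\,\psi_t(r),\qquad\hat c=c(s_j+r)/c_j.$$

We have $\hat c=1$ for $-1/2\le r<0$ and $\hat c\ge1$ for $r<-1/2$. Thus $\hat c\,\psi_t(r)\ge\psi_t(r)$ for $r<0$, and the expression is at least $\eta b/4$ by (2.23) and (2.24). For $r\ge0$ we have $(\zeta_0,g(r))\ge0$ and $\hat c\le\kappa$, so it is at least $3\eta b/4-3\kappa>0$.

For two points of one segment the product is zero. For points $y,y'$ of segments $i<j$, we have $(\zeta_{s_i},y')\ge0$, since $y'$ is a nonnegative combination of $e$ and vectors $g(r)$ with $r\ge s_i$. The product is therefore

$$\eta c_i(\zeta_{s_i},y'-y)+\eta c_j(\zeta_{s_j},y-y')\ge\eta c_i(3b/4-6\kappa)>0.$$

Finally, the product of $[te,0]$ with an element of the first or third kind is zero. With a point $y$ of segment $j$ it is $\eta c_j(t-(\zeta_{s_j},y))>0$. □

**Theorem 2.7.** *Suppose that $\{\lambda_n\}$ satisfies* (1.3) *but not* (1.5). *On $H=L^2(\mathbb R)\oplus\mathbb R$ there are a monotone nonexpansive operator $A:H\to H$ with $A0=0$, weights $\alpha_n\in\{0,\frac12,1\}$ satisfying* (1.4), *and a solution of* (1.2) *with $u_{-1}=0$, such that neither $\{u_n\}$ nor $\{w_n\}$ converges weakly.*

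*Proof.* Fix an odd integer $Q\ge8\lambda^*/\lambda_*$ and a small $\epsilon>0$. Put $m_1=0$ and $p_1=0$. Given $m_j$ and $p_j$, let $\tau_k^j$ be defined by (2.20) with $m=m_j$. Since (1.5) fails, we can choose $n_j>jm_j$ such that $\ell_j=|\Lambda_{n_j}-\Lambda_{m_j}|$ is positive and

$$c_j:=\frac{1+1/\kappa}{2\ell_j}\qquad\text{satisfies}\qquad c_j^2n_j\le\epsilon2^{-j},\qquad c_j\le\kappa c_{j-1}\ \ (j>1).$$

Put $m_{j+1}=Qn_j$ and $s_j=p_j+\frac12+c_j\min\{\tau^j_{n_j-1},\tau^j_{n_j}\}$. Let $r_j(t)$ start from $p_j$ at $t=0$, increase with speed $c_j$ until it reaches $s_j$, and increase with speed $\kappa c_j$ afterwards. By the choice of $c_j$,

$$\{r_j(\tau^j_{n_j-1}),\,r_j(\tau^j_{n_j})\}=\{s_j-\tfrac12,\,s_j+\tfrac12\}.\tag{2.25}$$

Set $p_{j+1}=r_j(\tau^j_{m_{j+1}})$. Since $\tau^j_{m_{j+1}}\ge\lambda_*(Q-1)n_j/2\ge\lambda^*n_j$, we have $p_{j+1}\ge s_j+\frac12$.

Let $B$ be a maximal monotone extension of the set $G$ of Lemma 2.6, and let $A=I-(I+B)^{-1}$. This operator is maximal monotone and nonexpansive, and $A(x+y)=y$ for $[x,y]\in G$. In particular, $A(te)=0$ for $t\ge0$. Letting $t\to+\infty$ in $(Ax,x-te)\ge0$ gives $(Ax,e)\le0$, so

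$$(J_\lambda x,e)\ge(x,e)\qquad(x\in H).\tag{2.26}$$

Define $\alpha_{m_j}=0$ and $\alpha_{n_j}=\frac12$ for $j\ge1$, and $\alpha_n=1$ at all other indices. Then (1.4) holds.

Suppose that a continuous, piecewise smooth curve $x(t)$, with right derivative $x'$, satisfies $[x(t),-x'(t)]\in G$. Then $X=x-x'$ satisfies $X(t)=J_\lambda(X(t)-\lambda x'(t))$. Hence, for $u\in H$ and $0<\lambda\le\lambda^*$,

$$|J_\lambda u-X(t+\lambda)|\le|u-X(t)|+(1+\lambda^*)\operatorname{Var}(x';[t,t+\lambda]).\tag{2.27}$$

We first apply this to the curve given by $x(T_j+t)=g(r_j(t))$ for $0\le t\le\tau^j_{m_{j+1}}$, where $T_1=0$ and $T_{j+1}=T_j+\tau^j_{m_{j+1}}$. The total variation of its derivative satisfies

$$V\le\sqrt2\,c_1+\sqrt{12}\,\lambda^*Q\sum_jc_j^2n_j.$$

We take $\epsilon$ so small that

$$\delta:=(1+\lambda^*)V+\sqrt2\,c_1<\frac{t_*\lambda_*}{16\lambda^*},\qquad\eta c_1\lambda^*\le\frac{t_*}2.\tag{2.28}$$

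Let $u_{-1}=0$ and $u_0=X(0)$. By (2.26), $(u_n,e)\ge0$ for all $n$.

Consider an index $k$ with $m_j\le k\le n_j$, or with $n_j<k\le m_{j+1}$ and $k\equiv n_j\pmod2$. This includes $k=m_{j+1}$, because $Q$ is odd. By induction, $u_k$ is obtained from $u_0$ by a composition of resolvents whose parameters add up to $T_j+\tau_k^j$. So (2.27) gives

$$|u_k-g(r_j(\tau_k^j))|\le\delta.\tag{2.29}$$

In particular, $(u_k,e)\le\delta$ for $m_j\le k\le n_j$. Since $\{u_n\}$ is bounded and $m_j/n_j\to0$,

$$\limsup_{j\to+\infty}(w_{n_j},e)\le\delta.\tag{2.30}$$

By (2.25) and (2.29), the midpoint $\bar u_{n_j}$ is within $\delta$ of $y_{s_j,0}$. Up to the index $m_{j+1}$, the iterates $u_{n_j+1},u_{n_j+3},\dots$ are obtained from this midpoint by successive resolvents. Apply (2.27) to the curve $t\mapsto y_{s_j,\eta c_jt}$, whose derivative is constant and has norm at most $\delta$. As long as the elapsed time $t$ satisfies $\eta c_jt\le t_*$, these iterates stay within $3\delta$ of $y_{s_j,\eta c_jt}$.

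By (2.28), one of the elapsed times satisfies $t_*/2\le\eta c_jt\le t_*$. Since $t_*/(2\eta c_j)\le\ell_j\le\lambda^*n_j$, this first happens at an index

$$k\le n_j+1+2\lambda^*n_j/\lambda_*\le m_{j+1}/2.$$

There $(u_k,e)\ge t_*/2-3\delta\ge t_*/4$. By (2.26), the same bound holds at every second index from $k$ up to $m_{j+1}$. Therefore

$$\liminf_{j\to+\infty}(w_{m_{j+1}},e)\ge\frac{t_*\lambda_*}{16\lambda^*}>\delta.$$

Comparing with (2.30), we see that $\{w_n\}$ has no weak limit. Consequently $\{u_n\}$ has none. □

Theorems 2.5 and 2.7 together give the following characterization.

**Corollary 2.8.** *For a sequence $\{\lambda_n\}$ satisfying* (1.3), *the following are equivalent.*

(a) *In every real Hilbert space, for every maximal monotone $A$ with a zero and all weights satisfying* (1.4), *every solution of* (1.2) *converges weakly to a zero of $A$.*

(b) *Under the same assumptions, the averages $w_n$ always converge weakly.*

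(c) *$\sum_{k=1}^n(-1)^k\lambda_k=O(\sqrt n)$.*

*Remark 2.9.* Constant steps satisfy (c), as do all periodic steps of odd period. The steps $1,2,1,2,\dots$ do not. The convergent steps $\lambda_n=2+(-1)^nn^{-\theta}$, $\theta>0$, satisfy (c) exactly when $\theta\ge1/2$. Independent, identically distributed, nondegenerate steps in $[\lambda_*,\lambda^*]$ violate (c) almost surely, by the law of the iterated logarithm. In that case the operator and the weights of Theorem 2.7 depend on the realization.

The last two theorems show that no such example exists in finite dimension or among subdifferentials. Neither of them assumes (1.5).

**Theorem 2.10.** *Assume* (1.3), (1.4) *and $A^{-1}(0)\ne\emptyset$. If $(I+A)^{-1}$ is compact, then $u_n\to p\in A^{-1}(0)$.*

*Proof.* There are infinitely many indices with $\pi_n\ge1/2$, and $v_n\to0$ along them by (2.5). Since $u_n=J_1(u_n+v_n)$, a subsequence $u_{n_j}$ with $\pi_{n_j}\ge1/2$ converges strongly to a zero $p$. Put $f_n=|u_n-p|$ and $F=\limsup f_n$.

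For fixed $m$, let $\phi_{n+1}=\bar\phi_n$ for $n\ge m$, with $\phi_{m-1}=f_{m-1}$ and $\phi_m=f_m$. Then $f_n\le\phi_n$ and $\langle\phi\rangle_n=\langle f\rangle_m$. By (1.4), $|\phi_n-\phi_{n-1}|=P_{m,n}|f_m-f_{m-1}|\to0$. Hence $F\le\langle f\rangle_m$. Taking $m=n_j\to+\infty$ gives $F\le F/2$, so $F=0$. □

**Theorem 2.11.** *Assume* (1.3) *and* (1.4). *Let $A=\partial\varphi$, where $\varphi$ is proper, convex and lower semicontinuous and attains its minimum. Then $u_n\rightharpoonup p\in A^{-1}(0)$.*

*Proof.* We may suppose that $\min\varphi=\varphi(0)=0$. Put $f_n=\varphi(u_n)$ for $n\ge1$. Then $0\le f_n\le(u_n,v_n)$, so $\sum_{n\ge2}\langle f\rangle_n<+\infty$ by (2.1) and (2.5). For $n\ge2$ we have $f_{n+1}\le\varphi(\bar u_n)\le\bar f_n$, so $\langle f\rangle_n$ is nonincreasing. Hence $n\langle f\rangle_n\to0$.

The minimizing property of $J_nu_n$ gives $|u_n-J_nu_n|^2\le2nf_n$. Thus $\pi_n|u_n-J_nu_n|^2\to0$. Since $\Lambda_n=O(n)$ by (1.3), Lemma 2.4 applies with $\chi=1$. □
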